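# WHAT DOES REINFORCEMENT LEARNING PLUS ON-POLICY DISTILLATION OPTIMIZE? A HIDDEN-OBJECTIVE THEORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adding on-policy distillation (OPD) to a policy gradient gives an update that is generally not the gradient of any function. We ask whether an optimization problem nevertheless describes where it leads. For tabular policies and forward-KL OPD, one does. The mixture has exactly one rest point, and the reward of this student equals the optimal value of a control problem with an explicit penalty for leaving the teacher. That problem is solved by a different and better policy. Without reference regularization, the penalty is of Hellinger type, and the student's logits lie exactly halfway between the teacher's and the solution's. The identity holds at every horizon and for every full-support teacher. It shows that regret increases with the teacher weight and is bounded by how often the teacher errs along optimal trajectories, whatever those errors cost. Sampled training converges to the rest point when states cannot recur, as in text generation. When they can, there is a sharp threshold. The rest point is locally stable in every model with discount $\gamma\le1/\sqrt2$. For each larger discount, there is an eight-state model whose mean dynamics fail to converge from almost every start. Reverse-KL and Jensen–Shannon distillation admit no such hidden objective.

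## 1 INTRODUCTION

A common training recipe averages two directions on the student's own rollouts. One is a reinforcement learning (RL) gradient. The other pulls the student toward a teacher at each visited state (Schmitt et al., 2018; Agarwal et al., 2024). Anonymous (2026) proves that a fixed mixture can beat both pure methods under a finite budget, in a two-stage model near the optimum.

That analysis has an unusual feature. Its teacher direction ignores how the policy changes state visits, so the mixed field has no potential. The result is then scored by regularized reward alone, with no imitation term. We study the question this combination raises: *does any optimization problem determine the reward that the mixture reaches?*

**The missing objective.** Czarnecki et al. (2019) show that no loss has this update as its gradient, and repair the update by adding the omitted term. Anonymous (2026) keeps the update and linearizes it. Neither describes its limit for long responses or a distant teacher.

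**Our contribution.** We find an exact variational formula for the student's limiting reward. Its optimizer is a second policy, which can be read off from the student and teacher probabilities. We then determine when training finds the limit.

**The technical challenge.** The student at each state maximizes a penalized objective but passes only the unpenalized part to earlier states. Such a backup need not even be monotone. Forward KL is special because it acts as a reward bonus that has mean zero under the student and is convex in the student's probabilities. Stability needs a separate argument, since a student that lags its targets can amplify an oscillation in them.

**What we find.**

1. **The mixture has a hidden objective.** Theorem 4.1 gives the formula. Corollary 4.2 derives monotonicity in the teacher weight, a sharp regret bound, and a guaranteed gain from extrapolation.
2. **Stability has a sharp threshold.** Theorem 4.3 proves convergence in acyclic models and identifies $1/\sqrt2$ as the critical discount. For the natural-gradient flow, oscillation cannot lower long-run average reward (Proposition 4.4).
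3. **Forward KL is a boundary case.** Proposition 4.5 characterizes the divergences whose limiting reward is monotone in the task rewards, which any such formula requires.

**Scope and limitations.** Policies are tabular and teachers have full support. The stability statement for recurrent states is local. We give no convergence rate for the sampled update and do not compare query costs.

## 2 RELATED WORK

Table 1 lists the nearest results.

| Work | Setting | Central result |
|---|---|---|
| Czarnecki et al. (2019) | OPD with and without rewards | Non-gradient field; tabular convergence without rewards; cycling with a shared parameter and a bilinear loss |
| Geist et al. (2019) | Penalty included in the return | Regularized dynamic programming |
| Grill et al. (2020) | One state, fixed action values | Closed form for the forward-KL-regularized policy |
| Sabbaghi et al. (2026) | Forward-KL OPD and rewards | Adding RL to OPD need not improve the current student |
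| Anonymous (2026) | Two stages, near the optimum | Finite-budget advantage of mixing |
| **This paper** | **Acyclic or discounted tabular models** | **Exact objective for the unrepaired mixture; sharp stability threshold** |

*Table 1: Closest analyses.*

**Teacher-guided learning.** Recent theory compares the targets and dynamics of distillation losses (Di et al., 2026; Strauss et al., 2026). Our subject is their equilibrium with a reward gradient. Extrapolating from an initial model through an aligned one is an existing practice (Zheng et al., 2024; Liu et al., 2024). We identify an extrapolation away from the teacher and compute its gain exactly.

**Backups and variational principles.** The Boltzmann backup can be expansive (Asadi & Littman, 2017), whereas an inverse-gap backup related to ours is nonexpansive (Miahi et al., 2023). Our one-state backup has the form of a shortfall risk measure, whose duality is classical (Föllmer & Schied, 2002).

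With one decision and no reference penalty, our rest-point equation is the continuous-time house-of-cards model of mutation and selection (Kingman, 1978). In that case the formula is a maximum principle of the kind in Hermisson et al. (2002), its optimizer is their ancestral distribution, and the small-weight regret law is Haldane's (1937) principle. Proposition 4.4 uses the standard KL potential for natural policy gradient (Agarwal et al., 2021). To our knowledge, the sequential identity, the stability threshold, and the characterization of divergences are new.

## 3 PROBLEM SETUP

**Model and criterion.** States and actions are finite, with at least two actions per state. Action $a$ at state $s$ has mean reward $r_{sa}$ and leads to $s'$ with probability $P(s'\mid s,a)$. The remaining probability ends the episode. Every state is reachable from the start law $\mu$. The model is of one of two types:

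- *Acyclic:* no state can be visited twice. This covers prefix trees of any depth.
- *$\gamma$-discounted:* $\sum_{s'}P(s'\mid s,a)\le\gamma<1$ for all $s,a$.

Fix a teacher $q$ and a reference policy $\rho$, both with full support, and let $\beta\ge0$. For a stationary policy $\pi$, define

$$V^\pi_s=\mathbb E_\pi\Big[\sum_t\big(r_{s_ta_t}-\beta\,\mathrm{KL}(\pi_{s_t}\|\rho_{s_t})\big)\,\Big|\,s_0=s\Big],\qquad Q^\pi=r+PV^\pi .$$

Put $J(\pi)=\langle\mu,V^\pi\rangle$. Regret is $\mathcal L(\pi)=\max J-J(\pi)$, and $d^\pi(s)$ is the expected number of visits to $s$.

**The mixed direction.** The student is $\pi_s=\mathrm{softmax}(\theta_s)$, with logits centered at each state. Forward-KL OPD has mean direction $u_{sa}=d^\pi(s)(q_{sa}-\pi_{sa})$. For a teacher weight $w\in(0,1)$, set $\lambda=w/(1-w)$. The policy-gradient formula gives

$$\big[(1-w)\nabla J+wu\big]_{sa}=(1-w)\,d^\pi(s)\,\pi_{sa}G^\pi_{sa},\tag{1}$$

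where

$$G^\pi_{sa}=Q^\pi_{sa}-V^\pi_s-\phi_{sa}(\pi_{sa}),\qquad \phi_{sa}(x)=\beta\log\frac{x}{\rho_{sa}}+\lambda\Big(1-\frac{q_{sa}}x\Big).\tag{2}$$

The teacher term in $\phi$ averages to zero under the student, so

$$\sum_a\pi_{sa}\phi_{sa}(\pi_{sa})=\beta\,\mathrm{KL}(\pi_s\|\rho_s),\qquad \langle\pi_s,G^\pi_s\rangle=0.\tag{3}$$

A *rest point* is a full-support policy at which (1) vanishes, or equivalently $G^\pi=0$. The model of Anonymous (2026) is acyclic with two states and $\beta=1$. Its use of one logit per state only rescales the learning rate.

**Training dynamics.** *Sampled training* is $\theta_{k+1}=\theta_k+\alpha_k\widehat d_k$, where $\widehat d_k$ has conditional mean (1) and uniformly bounded conditional second moment. Rates are positive and prescribed, with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. The one-episode estimator of Anonymous (2026) qualifies, because $x\log^2x$ is bounded on $(0,1]$. We also study the mean flow and its natural-gradient version:

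$$\text{plain: }\ \dot\theta_{sa}=d^\pi(s)\pi_{sa}G^\pi_{sa},\qquad\qquad \text{natural: }\ \tfrac{d}{dt}\log\pi_{sa}=G^\pi_{sa}.\tag{4}$$

## 4 CENTRAL RESULT: THE OBJECTIVE BEHIND THE MIXTURE

### The Penalty and the Exact Formula

For any policy $m$, define

$$\Delta_\lambda(m_s,q_s)=\sup_{p}\Big\{\lambda\Big(1-\sum_a\frac{m_{sa}q_{sa}}{p_a}\Big)-\beta\,\mathrm{KL}(m_s\|p)\Big\},\qquad \mathcal D_\lambda(m)=\sum_sd^m(s)\,\Delta_\lambda(m_s,q_s),\tag{5}$$

where $p$ ranges over full-support action distributions. The penalty does not involve the rewards or the reference policy. Let

$$h(m_s,q_s)=1-\Big(\sum_a\sqrt{m_{sa}q_{sa}}\Big)^2,$$

which is within a factor of two of the squared Hellinger distance. Taking $p\to m_s$ shows $\Delta_\lambda\ge0$. Cauchy–Schwarz gives $\inf_p\sum_am_{sa}q_{sa}/p_a=1-h$. Hence

$$0\le\Delta_\lambda\le\lambda h,\qquad\text{and}\qquad\Delta_\lambda=\lambda h\ \text{ when }\beta=0.\tag{6}$$

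**Theorem 4.1 (Hidden objective).** *For every $\beta\ge0$ and $w\in(0,1)$, the mixture has exactly one rest point $\pi_\lambda$, and*

$$\boxed{\ \mathcal L(\pi_\lambda)=\min_m\big\{\mathcal L(m)+\mathcal D_\lambda(m)\big\}.\ }\tag{7}$$

*The unique minimizer is $m_\lambda=M(\pi_\lambda)$, where*

$$M(\pi)_{sa}\ \propto\ \frac{\pi_{sa}^2}{\beta\pi_{sa}+\lambda q_{sa}}.\tag{8}$$

*In particular, $\pi_{\lambda,sa}\propto\sqrt{q_{sa}\,m_{\lambda,sa}}$ when $\beta=0$.*

**Interpretation.** The left side of (7) is the student's actual regret, with no imitation penalty. The right side is a regularized control problem that fully accounts for changing state visits, although training never differentiates them in the teacher term. When $\beta=0$, the student travels exactly half the logit distance from the teacher to that problem's solution.

**Proof mechanism.** A rest point makes every action equally good for the modified reward $r-\phi(\pi_\lambda)$. All policies therefore have the same modified return, and (3) identifies this return with $J(\pi_\lambda)$. Maximizing the concave charge $\phi$ over its argument produces (5). Appendix A gives the proof.

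### Teacher Error and Extrapolation

**Corollary 4.2 (Consequences for regret).**

1. *If the teacher is not optimal, then $\mathcal L(\pi_\lambda)$ is strictly increasing in $w$, and*
$$\mathcal L(m_\lambda)=\mathcal L(\pi_\lambda)-\mathcal D_\lambda(m_\lambda)<\mathcal L(\pi_\lambda)<\mathcal L(q).$$
2. *Every policy $m$ satisfies $\mathcal L(\pi_\lambda)\le\mathcal L(m)+\lambda\sum_sd^m(s)h(m_s,q_s)$. If $\beta=0$ and $\pi^\star$ is a deterministic optimal policy with actions $a^\star_s$, then*
$$\mathcal L(\pi_\lambda)\le\lambda E_\star,\qquad E_\star=\sum_sd^{\pi^\star}(s)\,(1-q_{sa^\star_s}).\tag{9}$$
3. *If $\beta=0$ and each state has a unique optimal action, then as $\lambda\to0$ in a fixed model,*
$$\mathcal L(\pi_\lambda)=\lambda E_\star+O(\lambda^2),\qquad \mathcal L(m_\lambda)=O(\lambda^2).$$

**Reading the bounds.** The quantity $E_\star$ counts expected teacher mistakes along optimal trajectories. Bound (9) contains no reward scale and no distribution-mismatch coefficient. It also ignores the teacher's behavior off those trajectories. When $\beta=0$, decoding with logits $2\log\pi_\lambda-\log q$ gives $m_\lambda$. Under part 3, this removes the entire first-order teacher bias without further rewards.

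**Long responses.** Take $\beta=0$ and a task that pays one after $T$ consecutive correct binary choices. A mistake ends the episode with reward zero. The teacher errs with fixed probability $\epsilon$ at each step, so it succeeds with probability $(1-\epsilon)^T$. With $\lambda=c/T$ and $T\to\infty$,

$$J(\pi_\lambda)\to(1-c\epsilon)_+,\qquad\text{while}\qquad J(m_\lambda)=1-O(1/T)\ \text{ if }c\epsilon<1.\tag{10}$$

Thus (9) is asymptotically exact throughout its nontrivial range, and the teacher weight must shrink with response length. Extrapolation can turn an arbitrarily small success probability into one near one.

### When Training Reaches the Rest Point

**Theorem 4.3 (Convergence and the critical discount).**

1. *In every acyclic model, sampled training converges almost surely to $\pi_\lambda$ from every initialization.*
2. *In every $\gamma$-discounted model with $\gamma\le1/\sqrt2$, the rest point is locally exponentially stable for both flows in (4). This holds for all $\beta$, all $w$, and any number of actions.*
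3. *For each $\gamma\in(1/\sqrt2,1)$ there is $c_\gamma>0$ with the following property. Whenever $\beta\le c_\gamma\lambda$, there is a $\gamma$-discounted model with eight states and two actions in which both flows fail to converge from almost every initialization.*

Part 3 covers every teacher weight when $\beta=0$, and weights near one when $\beta>0$. Nonconvergence therefore needs neither shared parameters nor a modified imitation loss. The threshold arises because one state amplifies an oscillation in its action values by less than $\sqrt2$, and can approach this factor. Each transition then damps the oscillation by $\gamma$.

The hidden objective also controls trajectories that do not converge.

**Proposition 4.4 (Finite-time average regret).** *In either type of model, the natural flow satisfies, for every policy $m$ and every $t>0$,*

$$\frac1t\int_0^t\mathcal L(\pi(\tau))\,d\tau\le\mathcal L(m)+\mathcal D_\lambda(m)+\frac1t\sum_sd^m(s)\,\mathrm{KL}(m_s\|\pi_s(0)).\tag{11}$$

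*Any nonconstant periodic orbit has average regret strictly below $\mathcal L(\pi_\lambda)$.*

Taking $m=m_\lambda$ shows that the rest point has the worst long-run average of any trajectory of this flow.

### What the Choice of Divergence Changes

Set $\beta=0$ and replace forward KL at each visited state by $\sum_aq_{sa}f(\pi_{sa}/q_{sa})$. Assume $f\in C^2(0,\infty)$, $f''>0$, and $f'(0+)=-\infty$. Acyclic models still have a unique rest point.

Call $f$ *reward-monotone* if, in every acyclic model and for every teacher, raising a task reward never lowers the rest point's value $J$. Any formula $J(\text{rest point})=\max_m\{J(m)-\text{penalty}(m)\}$ with a reward-independent penalty forces this property.

**Proposition 4.5 (The monotone divergences).** *The function $f$ is reward-monotone if and only if $f'(\infty)<\infty$ and $x\mapsto x\,(f'(x)-f'(\infty))$ is nondecreasing.*

Forward KL has $f(x)=-\log x$, so this function is constant and the condition holds with equality. Reverse KL fails because $f'(\infty)=\infty$, as does every positive blend of the two KL directions. The condition also forces $f'(x)-f'(\infty)\le-c/x$ on $(0,1]$ for some $c>0$, and hence $f(0+)=\infty$. This excludes Jensen–Shannon and Hellinger distillation.

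## 5 DISCUSSION

The omitted visitation derivative deprives the mixed field of a potential, yet its limiting reward still obeys an exact variational principle. In tabular models, the principle suggests choosing the teacher weight from the expected number of teacher mistakes per correct response. It also shows that student and teacher together define a better policy than the student alone.

Several questions remain open. We do not know whether convergence is global for all $\gamma\le1/\sqrt2$, or whether an average guarantee like (11) holds for the plain flow. With shared parameters the statewise equations need not hold, and the gain from (8) would have to be tested.

## A THE HIDDEN OBJECTIVE

### A.1 A Comparison Identity

Write $\phi_s(p)=(\phi_{sa}(p_a))_a$. For a full-support policy $\pi$ and any policy $m$, define

$$B(m,\pi)=\sum_sd^m(s)\Big[\sup_p\langle m_s,\phi_s(p)\rangle-\langle m_s,\phi_s(\pi_s)\rangle\Big]\ge0 .$$

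**Lemma A.1.** *We have*

$$\sum_sd^m(s)\langle m_s,G^\pi_s\rangle=\mathcal L(\pi)-\mathcal L(m)-\mathcal D_\lambda(m)+B(m,\pi).\tag{12}$$

*Moreover, $B(m,\pi)=0$ if and only if $m=M(\pi)$, and $M$ is injective.*

*Proof.* Visit counts satisfy $d^m(s')=\mu(s')+\sum_{s,a}d^m(s)m_{sa}P(s'\mid s,a)$. Hence, for every vector $V$,

$$\sum_{s,a}d^m(s)m_{sa}\big((PV)_{sa}-V_s\big)=-\langle\mu,V\rangle.\tag{13}$$

Taking $V=V^\pi$, the left side of (12) equals $\sum_sd^m(s)\langle m_s,r_s-\phi_s(\pi_s)\rangle-J(\pi)$. By (2) and (5),

$$\sup_p\langle m_s,\phi_s(p)\rangle=\beta\,\mathrm{KL}(m_s\|\rho_s)+\Delta_\lambda(m_s,q_s).$$

Substitution gives $J(m)-\mathcal D_\lambda(m)+B(m,\pi)-J(\pi)$, which is (12). This calculation is valid for any start law.

Each $\phi_{sa}$ is strictly concave, with derivative $(\beta x+\lambda q_{sa})/x^2$. The full-support point $\pi_s$ therefore maximizes $\langle m_s,\phi_s(\cdot)\rangle$ exactly when $m_{sa}\phi_{sa}'(\pi_{sa})$ is constant in $a$. This says $m_s=M(\pi)_s$.

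If $B(m,\pi)=0$, that equality holds at every state visited by $m$. Then $m$ has full support at those states, so by reachability it visits all states, and $m=M(\pi)$. The converse is immediate. Finally, $\pi_s$ is the unique maximizer of the strictly concave function $\langle M(\pi)_s,\phi_s(\cdot)\rangle$, so $M(\pi)$ determines $\pi$. □

### A.2 Proof of Theorem 4.1

**Step 1: existence.** The increasing function $\phi_{sa}$ maps $(0,\infty)$ onto $\mathbb R$ if $\beta>0$, and onto $(-\infty,\lambda)$ if $\beta=0$. For a vector $Q$ of action values, consider

$$v\mapsto\sum_a\phi_{sa}^{-1}(Q_a-v).$$

Its domain is $\mathbb R$ in the first case and $(\max_aQ_a-\lambda,\infty)$ in the second. It decreases continuously and strictly from $\infty$ to $0$. Let $\mathcal T_s(Q)$ be the point where it equals one.

The map $\mathcal T_s$ is monotone and commutes with adding a constant, so it is 1-Lipschitz in the maximum norm. The equations $V_s=\mathcal T_s((r+PV)_s)$ thus have a solution, by backward induction in acyclic models and by contraction in discounted ones.

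Put $Q=r+PV$ and $\pi_{sa}=\phi_{sa}^{-1}(Q_{sa}-V_s)$. This is a full-support policy. Average $Q_{sa}-V_s=\phi_{sa}(\pi_{sa})$ under $\pi_s$ and use the first identity in (3):

$$V_s=\langle\pi_s,Q_s\rangle-\beta\,\mathrm{KL}(\pi_s\|\rho_s).$$

This is the evaluation equation for $\pi$. Hence $V=V^\pi$ and $G^\pi=0$.

**Step 2: the formula and uniqueness.** At any rest point $\pi$, (12) reads

$$\mathcal L(m)+\mathcal D_\lambda(m)=\mathcal L(\pi)+B(m,\pi)\qquad\text{for all }m.$$

The minimum is therefore $\mathcal L(\pi)$, attained only at $M(\pi)$. Any two rest points have the same image under $M$, so they coincide. □

### A.3 Proof of Corollary 4.2 and Equation (10)

**Part 1.** Suppose $m_\lambda=q$. Since $M(q)=q$, injectivity gives $\pi_\lambda=q$, so $Q^q_{sa}-V^q_s=\beta\log(q_{sa}/\rho_{sa})$. Then (13) yields

$$J(m)-J(q)=-\beta\sum_sd^m(s)\mathrm{KL}(m_s\|q_s)\le0$$

for all $m$, and the teacher is optimal. A suboptimal teacher thus has $m_\lambda\ne q$ for every $\lambda$. By (6), $\mathcal D_\lambda(q)=0$. Uniqueness of the minimizer in (7) now gives $\mathcal L(\pi_\lambda)<\mathcal L(q)$.

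If $m_s\ne q_s$ has full support, the expression maximized in (5) vanishes at $p=m_s$. Its gradient there is $(\beta+\lambda q_{sa}/m_{sa})_a$, which is not constant, so the supremum is positive. Hence $\mathcal D_\lambda(m_\lambda)>0$, and (7) gives the stated comparison with $m_\lambda$.

By (5), $\Delta_\lambda/\lambda$ is nondecreasing in $\lambda$. For $\lambda<\lambda'$, it follows that

$$\mathcal L(\pi_\lambda)\le\mathcal L(m_{\lambda'})+\tfrac{\lambda}{\lambda'}\mathcal D_{\lambda'}(m_{\lambda'})<\mathcal L(\pi_{\lambda'}).$$

**Part 2.** Combine (6) and (7). A point mass on $a$ has $h=1-q_{sa}$.

**Part 3.** Let $g_{sa}=V^\star_s-Q^\star_{sa}$ be the optimal action gaps. Since (12) holds from each start state, so does (9). Thus $V^{\pi_\lambda}=V^\star+O(\lambda)$. For $a\ne a_s^\star$, the equation $G_{sa}=0$ gives

$$\pi_{\lambda,sa}=\frac{\lambda q_{sa}}{\lambda+V^{\pi_\lambda}_s-Q^{\pi_\lambda}_{sa}}=\frac{\lambda q_{sa}}{g_{sa}}+O(\lambda^2).$$

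Consequently $d^{\pi_\lambda}=d^{\pi^\star}+O(\lambda)$, and (8) gives $m_{\lambda,sa}=O(\lambda^2)$ for these actions. By (13) with $V=V^\star$, every policy satisfies $\mathcal L(m)=\sum_{s,a}d^m(s)m_{sa}g_{sa}$. Both expansions follow.

**Equation (10).** With $k$ choices remaining, let $v_k$ be the rest point's value and $b_k$ its mistake probability, with $v_0=1$. The two equations $G_{sa}=0$ give

$$b_k=\frac{\lambda\epsilon}{\lambda+v_k},\qquad v_{k-1}-v_k=\frac{\lambda\epsilon\,v_k}{v_k+\lambda(1-\epsilon)}.$$

Sum the second equation over $k\le T$ and use $v_k\ge v_T$:

$$c\epsilon\,\frac{v_T}{v_T+c/T}\le1-v_T\le c\epsilon.$$

Every positive subsequential limit of $v_T$ equals $1-c\epsilon$, and a zero limit requires $c\epsilon\ge1$. This proves the first claim. If $c\epsilon<1$, then $b_k=O(1/T)$ uniformly in $k$. By (8), $m_\lambda$ errs with probability $O(1/T^2)$ at each step, and a union bound proves the second claim. □

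## B TRAINING DYNAMICS

### B.1 Containment and Acyclic Convergence

The quantities $V^\pi$, $Q^\pi$, $d^\pi$, and the field (1) are bounded uniformly over policies. Since $\phi_{sa}(0+)=-\infty$, there is $\delta>0$ such that

$$\pi_{sa}\le\delta\quad\Longrightarrow\quad G^\pi_{sa}>0.\tag{14}$$

The natural flow therefore stays in a compact set of full-support policies. Centered logits satisfy $\pi_{sa}\le e^{\theta_{sa}}$, so under the plain flow every logit below $\log\delta$ increases. Centered logits that are bounded below are bounded, so this flow is contained too.

*Proof of Theorem 4.3(1).* We may center each update, since this does not change the policy. Let $Z_k$ be the sum of the rate-weighted sampling errors before step $k$. It is an $L^2$-bounded martingale and converges almost surely.

Consider one logit since its last visit to $[\log\delta,\infty)$, or since time zero if there was none. By (14), all its mean increments after the first are nonnegative. Thus

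$$\theta_{k,sa}\ge\min\{\theta_{0,sa},\log\delta\}-C\sup_j\alpha_j-2\sup_j\|Z_j\|_\infty ,$$

where $C$ bounds (1). The iterates are almost surely bounded.

We use the following limit-set theorem (Benaïm, 1999, Proposition 4.1 and Theorem 5.7). Suppose the mean field is smooth and bounded, the iterates are bounded, the weighted noise series converges, and the rates vanish with divergent sum. Then the limit set $\mathcal K$ is nonempty, compact, and invariant in both time directions under the mean flow.

Proceed backward through the states. Suppose every policy in $\mathcal K$ agrees with $\pi_\lambda$ at all descendants of $s$. On $\mathcal K$, the vector $Q_s^\pi$ then equals $Q_s^{\pi_\lambda}$, and $\dot\theta_s=d^\pi(s)\nabla_{\theta_s}\Phi$, where

$$\Phi=\langle\pi_s,Q_s^{\pi_\lambda}\rangle-\beta\,\mathrm{KL}(\pi_s\|\rho_s)-\lambda\,\mathrm{KL}(q_s\|\pi_s).$$

At a point minimizing $\Phi$ on $\mathcal K$, invariance forces $\dot\Phi=d^\pi(s)\|\nabla\Phi\|^2=0$. But $\Phi$ is strictly concave in $\pi_s$, so its only critical point is its maximizer $\pi_{\lambda,s}$. Its minimum on $\mathcal K$ is thus its global maximum, and $\pi_s=\pi_{\lambda,s}$ throughout $\mathcal K$. Induction gives $\mathcal K=\{\pi_\lambda\}$. □

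### B.2 Stability Through $\gamma=1/\sqrt2$

**Linearization.** Write $\pi=\pi_\lambda$. Let $\ell_{sa}$ be a first-order variation of $\log\pi_{sa}$, and let $v$ be the resulting variation of $V^\pi$. Put $\kappa_{sa}=\beta\pi_{sa}+\lambda q_{sa}$ and $K_s=\mathrm{diag}(\kappa_s)$. By (2), the variation of $\pi_{sa}G_{sa}$ is

$$\pi_{sa}\big((Pv)_{sa}-v_s\big)-\kappa_{sa}\ell_{sa}.$$

Variations of prefactors do not contribute, because $G^\pi=0$. For either flow, the equations for an eigenvalue $z$ are therefore

$$\big[(zL_s+K_s)\ell_s\big]_a=\pi_{sa}\big((Pv)_{sa}-v_s\big),\qquad\pi_s^\top\ell_s=0.\tag{15}$$

With $n$ actions, $L_s=(I-\mathbf 1\mathbf 1^\top/n)/d^\pi(s)$ for the plain flow and $L_s=\mathrm{diag}(\pi_s)-\pi_s\pi_s^\top$ for the natural flow. Both are Laplacians of a complete graph with positive weights:

$$x^\top L_sy=\sum_{a<b}c_{ab}(x_a-x_b)(y_a-y_b),\qquad c_{ab}>0.\tag{16}$$

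Conversely, summing (15) over $a$ gives $\kappa_s^\top\ell_s=((P_\pi-I)v)_s$, where $P_\pi$ is the state transition matrix under $\pi$. This determines $v$ from $\ell$. By (3), the true variation of $V^\pi$ satisfies the same equation. Every complex solution of (15) with $\ell\ne0$ thus gives an eigenvalue.

**Lemma B.1 (One-state amplification).** *Let $L$ satisfy (16), let $K$ be positive diagonal, and let $p$ be a positive vector. If $\operatorname{Re}z\ge0$, then $W=zL+K$ is invertible, and $y=W^{-1}p$ satisfies*

$$\sum_ap_a|y_a|<\sqrt2\,\Big|\sum_ap_ay_a\Big|.$$

*Proof.* The Hermitian part of $W$ is positive definite, so $W$ is invertible. Put $k=y^*Ky>0$ and $e=y^*Ly\ge0$. Since $p=Wy$ is real,

$$|p^\top y|=|y^*Wy|=|k+ze|\ge\sqrt{k^2+|z|^2e^2}.$$

Let $x_a=|y_a|$. Then $|x^\top Ky|\le k$. Also $|x_a-x_b|\le|y_a-y_b|$, so (16) gives $|x^\top Ly|\le e$. Hence

$$\sum_ap_a|y_a|=x^\top Wy\le k+|z|e\le\sqrt2\sqrt{k^2+|z|^2e^2}\le\sqrt2\,|p^\top y|.$$

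Equality throughout would require $|z|e=k>0$ and $|x_a-x_b|=|y_a-y_b|$ for all pairs. The nonzero entries of $y$ would then share one phase. That gives $\sum_ap_a|y_a|=|p^\top y|>0$, which contradicts equality. □

*Proof of Theorem 4.3(2).* Suppose (15) holds with $\operatorname{Re}z\ge0$. Put $y_s=(zL_s+K_s)^{-1}\pi_s$ and multiply (15) by $y_s^\top$. The matrix is symmetric, so the left side becomes $\pi_s^\top\ell_s=0$. Therefore

$$v_s\sum_a\pi_{sa}y_{sa}=\sum_a\pi_{sa}y_{sa}(Pv)_{sa}.$$

We have $|(Pv)_{sa}|\le\|v\|_\infty/\sqrt2$. If $v\ne0$, Lemma B.1 gives $|v_s|<\|v\|_\infty$ at every state, which is impossible. So $v=0$, and (15) gives $\ell=0$. All eigenvalues have negative real part. □

### B.3 Nonconvergence Above the Threshold

*Proof of Theorem 4.3(3).* **Step 1: the model.** Use states $\mathbb Z/8\mathbb Z$ with uniform start and reference policy. Action $\pm$ moves from $s$ to $s\pm1$ with probability $\gamma$ and otherwise ends the episode. For a small $\epsilon>0$, set at every state

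$$\pi_+=\epsilon,\qquad q_+=\epsilon^3,\qquad r_\pm=\phi_\pm(\pi_\pm).$$

By (3), $V^\pi=0$ and $G^\pi=0$, so $\pi$ is the rest point. By symmetry, the single weight $c>0$ in (16) is the same at all states.

**Step 2: an unstable mode.** Let $\omega=(1+i)/\sqrt2$ and $\zeta=1-\gamma\omega$. Try $v_s=\omega^s$ and $\ell_s=X\omega^s(\pi_-,-\pi_+)$. Then (15) becomes

$$(cz+\kappa_+\pi_-)X=-\pi_+\zeta,\qquad(cz+\kappa_-\pi_+)X=\pi_-\bar\zeta .$$

Since $\kappa_-\pi_+-\kappa_+\pi_-=\lambda(\epsilon-\epsilon^3)$, these equations are solved by

$$X=\frac{\pi_-\bar\zeta+\pi_+\zeta}{\lambda(\epsilon-\epsilon^3)}\ne0,\qquad cz=-\frac{\kappa_+\pi_-^2\bar\zeta+\kappa_-\pi_+^2\zeta}{\pi_-\bar\zeta+\pi_+\zeta}.$$

If $\beta\le\epsilon^2\lambda$, then $\kappa_+\le2\lambda\epsilon^3$ and $|\kappa_--\lambda|\le\lambda\epsilon^2$. Thus

$$cz=-\lambda\epsilon^2\big(\zeta/\bar\zeta+O(\epsilon)\big),\qquad\operatorname{Re}(\zeta/\bar\zeta)=\frac{1-\sqrt2\,\gamma}{|\zeta|^2}<0,$$

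with an error constant depending only on $\gamma$. Fix $\epsilon$ small enough that $\operatorname{Re}z>0$, and take $c_\gamma=\epsilon^2$.

**Step 3: almost every trajectory.** By containment, a convergent trajectory has a full-support limit, which must be the unique rest point. The time-one map is a local diffeomorphism, and its derivative at that point has an eigenvalue of modulus greater than one. The center-stable manifold theorem (Shub, 1987, Theorem III.7) then places all points whose forward orbits stay nearby in a $C^1$ disc of positive codimension. Every convergent initialization lies in one of the countably many iterated preimages of this disc. Each preimage has measure zero. □

### B.4 Proof of Proposition 4.4

Let $\Psi(t)=\sum_sd^m(s)\mathrm{KL}(m_s\|\pi_s(t))$. Along the natural flow, $-\dot\Psi$ is the left side of (12). Hence

$$\mathcal L(\pi(t))=\mathcal L(m)+\mathcal D_\lambda(m)-B(m,\pi(t))-\dot\Psi(t).$$

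Integrating and using $B,\Psi\ge0$ proves (11).

For a periodic orbit, take $m=m_\lambda$ and integrate over one period. The first two terms sum to $\mathcal L(\pi_\lambda)$, and the last integrates to zero. By Lemma A.1, $B(m_\lambda,\pi)>0$ whenever $\pi\ne\pi_\lambda$, which gives the strict inequality. □

## C OTHER DIVERGENCES

*Proof of Proposition 4.5.* **Step 1: the backup and its derivative.** At a rest point, each state uses the maximizer $p(Q)$ of

$$\langle p,Q\rangle-\lambda\sum_aq_af(p_a/q_a)$$

and has value $\mathcal T(Q)=\langle p(Q),Q\rangle$. The assumptions on $f$ make this maximizer unique and of full support. Backward induction gives a unique rest point. It also shows that reward-monotonicity follows if $\mathcal T$ is nondecreasing for every $q$. One-state models give the converse.

Put $x_a=p_a/q_a$ and $b_a=q_a/f''(x_a)$. The optimality conditions are $Q_a=\lambda f'(x_a)+c$, so every full-support $p$ arises from some $Q$. Differentiating gives

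$$\lambda\,dp_a=b_a(dQ_a-dc),\qquad dc=\frac{\sum_jb_j\,dQ_j}{\sum_jb_j}.$$

Substitute into $d\mathcal T=\langle p,dQ\rangle+\lambda\sum_af'(x_a)\,dp_a$:

$$\frac{\partial\mathcal T}{\partial Q_a}=b_a\big[x_af''(x_a)+f'(x_a)-\Lambda\big],\qquad\Lambda=\frac{\sum_jb_jf'(x_j)}{\sum_jb_j}.\tag{17}$$

**Step 2: sufficiency.** The stated condition says $xf''(x)+f'(x)\ge f'(\infty)$. Since $\Lambda\le f'(\infty)$, the derivative (17) is nonnegative.

**Step 3: necessity.** Ratios $x_1<1<x_2$ determine a two-action teacher through $q_1x_1+q_2x_2=1$. Let $\Lambda^\star$ be the supremum of $\Lambda$ over these pairs.

Add a third action with arbitrary ratio $x$ and teacher mass tending to zero, adjusting $q_1,q_2$ to keep $x_1,x_2$ fixed. Nonnegativity of (17) for that action gives $xf''(x)+f'(x)\ge\Lambda^\star$ for all $x>0$. In particular, $\Lambda^\star$ is finite. Subtracting $\Lambda^\star x$ from $f$ changes neither training nor the stated condition, so assume $\Lambda^\star=0$.

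Now $f'(x_1)/f''(x_1)\ge-x_1$. Suppose $f'(x_2)>0$ for some $x_2>1$. As $x_1\to0$, we have $q_2\to1/x_2$, and the numerator of $\Lambda$ is at least

$$-x_1+q_2\,f'(x_2)/f''(x_2),$$

which is eventually positive. This contradicts $\Lambda^\star=0$. Hence $f'(\infty)\le0=\Lambda^\star\le f'(\infty)$. It follows that $f'(\infty)=0$ and $(xf')'\ge0$, as required. □
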